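\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Fixed Instruments for Unbiased DREM Estimation in Every Stable Single-Input Linear Loop of Known Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Versions of dynamic regressor extension and mixing (DREM) that use annihilators or instrumental variables remove the bias caused by a perturbation only if a matrix of correlations has full rank. This matrix depends on the unknown plant. Classical theory guarantees its rank only generically, or under extra conditions on the plant or on the input spectrum. We remove the rank assumption for regressors produced by a stable linear loop of known order $\nu$, driven by a scalar reference that is independent of the bounded perturbations. For $p$ parameters and $L=\lfloor (p+\nu)/2\rfloor$, an explicit set of $\max\{p,L\}$ filters of the reference gives full rank for every such loop, provided that the filter outputs are persistently exciting. No smaller set of fixed linear time-invariant instruments works for all loops, however many frequencies the reference is required to contain. For stable, minimal, strictly proper plants of order $n$, this means $2n$ instruments and $\lfloor 3n/2\rfloor$ frequencies. For $n\ge3$ the latter number is sharp: with one frequency fewer, at least $\max\{2n+1,3n-3\}$ such instruments are needed.
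\end{abstract}

\end{frontmatter}

\section{Introduction}
Many adaptive controllers and observers rely on an online estimate of $\theta\in\mathbb{R}^p$ in the regression
\begin{equation}\label{lre}
z(t)=\varphi^{\top}(t)\theta+w(t),\qquad t\ge0,
\end{equation}
where $z$ and $\varphi$ are measured and $w$ is a bounded perturbation. The regressor usually contains filtered plant outputs. It is therefore correlated with $w$, and least squares estimates are biased.

Write $\av{f}_I=|I|^{-1}\int_I f(\tau)d\tau$. With a vector of instruments $\zeta(t)\in\mathbb{R}^p$ and a window $I(t)$, the DREM procedure of \cite{drem} has the extension step
\begin{equation}\label{ext}
Y(t)=\av{\zeta z}_{I(t)},\qquad \Phi(t)=\av{\zeta\varphi^{\top}}_{I(t)}
\end{equation}
and the mixing step
\begin{equation}\label{mix}
\mathcal{Y}=\mathrm{adj}\{\Phi\}Y,\qquad \Delta=\det\{\Phi\}.
\end{equation}
They give $\mathcal{Y}=\Delta\theta+\mathrm{adj}\{\Phi\}W$, where $W=\av{\zeta w}_{I(t)}$. It is easy to make $W$ small: one builds $\zeta$ from a reference signal that is independent of $w$. The hard part is to keep $\Delta$ away from zero, since $\Phi$ is no longer a Gram matrix.

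In \cite{gl24}, the correlated part of the perturbation is removed by an annihilator, following bias-eliminated least squares. Convergence is obtained under an excitation condition C1 and a determinant condition C3, whose relaxation is left as an open task. In \cite{gl26}, the method is developed further, and a rank condition of the same kind is again assumed. Bias-eliminated least squares is known to be an instrumental variable (IV) method \citep{sss95,gv01}, and Remark 1 below shows that these conditions require a matrix of the form \eqref{ext} to have full rank. In \cite{gliv}, instruments generated by an auxiliary model are used in DREM directly.

The rank question is an old one. In \cite{ss81,ss83}, full rank is proved for special inputs, such as white noise, and under a positive real condition that ties the instrument filter to the unknown plant. Otherwise it is established only generically, and counterexamples exist. In \cite{pan20,pan21}, refined continuous-time IV methods are likewise shown to be generically consistent, in open and closed loop. In \cite{jw98}, a related rank loss is exhibited for subspace methods, with an input that is persistently exciting of every order.

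A generic result gives no guarantee for a given plant, and the estimates are arbitrarily sensitive to perturbations near the exceptional cases. This paper asks whether the instruments can be fixed in advance so that no exceptional cases exist. For stable linear loops of known order $\nu$ with one reference, and with $L=\lfloor(p+\nu)/2\rfloor$, we prove the following.

\emph{i}) There are $\max\{p,L\}$ explicit instruments whose own persistent excitation implies full rank of $\Phi$ for every loop, if the perturbations are bounded and independent of them. Stationarity is not needed. For a multisine, $L$ frequencies suffice.

\emph{ii}) No smaller set of fixed linear time-invariant (LTI) instruments works for all loops, at any level of richness. Thus a square matrix $\Phi$ is possible exactly when $\nu\le p+1$.

\emph{iii}) For $3\le\nu\le p+1$, no square set of such instruments works with fewer than $L$ frequencies. Below this threshold, and down to $p/2$ frequencies, the number of instruments needed is $p+\nu-2$. The exception is even $p$ with odd $\nu\ge5$, where we determine that number only to within one.

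The construction uses the classical fact that a stable, strictly proper transfer function is determined by the imaginary part of its frequency response. To our knowledge, the three results are new.

\section{Problem Statement}
Let $s=d/dt$. We assume that
\begin{equation}\label{loop}
\varphi=\Pi(s)[\eta]+\varphi_w,\qquad D(s)[\eta]=\xi .
\end{equation}
Here $\xi$ is a scalar signal that is measured and bounded together with its derivatives up to order $p+\nu$. The polynomial $D$ is unknown and Hurwitz, of known degree $\nu\ge1$. The unknown vector $\Pi$ consists of $p$ linearly independent polynomials of degree less than $p$. The bounded term $\varphi_w$ is the part of the regressor caused by perturbations. All polynomials are real. We call $(D,\Pi)$ a \emph{loop of type} $(p,\nu)$.

The main example is a plant $A(s)y=B(s)u$ with bounded input and output perturbations, where $A$ is monic of degree $n$, $\deg B<n$, and $A,B$ are coprime. Let it be stabilized by a proper controller $R(s)u=M(s)r-S(s)y$ of order $n_c$, with bounded reference $r$. Put $p=2n$, $\nu=n+n_c$ and $\lambda=[s^{n-1}\;\dots\;1]$. Choose a Hurwitz polynomial $\Lambda$ of degree at least $p+\nu+\deg M$. Then \eqref{lre} and \eqref{loop} hold with
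\begin{equation}\label{plant}
\begin{gathered}
z=\tfrac{s^n}{\Lambda}[y],\quad
\varphi^{\top}=\big[-\tfrac{\lambda}{\Lambda}[y]\;\;\tfrac{\lambda}{\Lambda}[u]\big],\quad
\xi=\tfrac{M}{\Lambda}[r],\\
D=AR+BS,\qquad \Pi^{\top}=[-B\lambda\;\;A\lambda].
\end{gathered}
\end{equation}
The entries of $\Pi$ are independent because $A$ and $B$ are coprime. Of the controller, only $M$ and $n_c$ have to be known. A stable plant in open loop corresponds to $R=M=1$, $S=0$ and $\nu=n$.

Let $\tilde\theta=\hat\theta-\theta$. The first aim is an online law that depends only on $(p,\nu)$ and, for every loop of that type, meets the goal set in \cite{gl24}:
\begin{equation}\label{goal}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\varepsilon(T),\qquad \lim_{T\to\infty}\varepsilon(T)=0,
\end{equation}
where $T$ is the window length. The second aim is to find how many instruments and frequencies such a guarantee requires.

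\section{Main result}
\subsection{Instruments and estimation law}
Put $L=\lfloor(p+\nu)/2\rfloor$ and define
\begin{equation}\label{bank}
\zeta=\big[\,\underbrace{\xi^{(1)},\xi^{(3)},\dots,\xi^{(2L-1)}}_{L\ \text{odd orders}},\;
\underbrace{\xi,\xi^{(2)},\dots,\xi^{(2p-2L-2)}}_{p-L\ \text{even orders}}\,\big]^{\top}.
\end{equation}
The second group is absent if $L\ge p$. Thus $\zeta$ has $\max\{p,L\}$ entries, and exactly $p$ if $\nu\le p+1$. In the setting \eqref{plant}, they are the outputs of a single stable filter driven by $r$.

The two groups are deliberately unbalanced. A parameter error $v$ acts through the transfer function $P/D$, where $P=v^{\top}\Pi$. The odd derivatives see only its imaginary part on the frequency axis, and there are enough of them to detect any nonzero imaginary part. If that part vanishes, stability forces $P/D$ to be an even polynomial of low degree. The few even derivatives then detect it.

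\begin{thm}\label{rank}
Consider any loop \eqref{loop} with the instruments \eqref{bank}. Let $I_j\subset[0,\infty)$ be intervals such that $|I_j|\to\infty$ and $\av{\zeta\varphi_w^{\top}}_{I_j}\to0$. Then
\begin{equation}\label{self}
\liminf_{j\to\infty}\lambda_{\min}\av{\zeta\zeta^{\top}}_{I_j}>0
\end{equation}
implies
\begin{equation}\label{cross}
\liminf_{j\to\infty}\sigma_{\min}\av{\zeta\varphi^{\top}}_{I_j}>0 .
\end{equation}
If $\nu\le p+1$, the two conditions are equivalent. Condition \eqref{self} holds if $\xi$ is, up to decaying terms, a multisine with at least $L$ distinct positive frequencies.
\end{thm}

Condition \eqref{self} involves neither the plant nor the perturbations. It can be checked from the reference alone.

Now apply \eqref{ext} and \eqref{mix} with the instruments \eqref{bank}. If $L>p$, replace $\Phi,Y$ in \eqref{mix} by $\Phi^{\top}\Phi,\Phi^{\top}Y$. The estimate is given by the usual gradient law
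\begin{equation}\label{law}
\dot{\hat\theta}=-\gamma\Delta\big(\Delta\hat\theta-\mathcal{Y}\big),\qquad \gamma>0.
\end{equation}

\begin{thm}\label{conv}
Consider any loop \eqref{loop} with bounded $w$, and let the following conditions hold:
\begin{enumerate}
\item[\textbf{A1)}] $\zeta$ is persistently exciting, that is, $\av{\zeta\zeta^{\top}}_{[t,t+T_1]}\ge\alpha I$ for some $T_1,\alpha>0$ and all $t\ge0$;
\item[\textbf{A2)}] the perturbations are independent of $\zeta$, that is,
\[
\delta(T):=\sup_{t\ge T}\big\|\av{\zeta\,[w\;\;\varphi_w^{\top}]}_{[t-T,t]}\big\|\to0
\quad\text{as }T\to\infty.
\]
\end{enumerate}
Then there are $T_0,\sigma,c>0$ such that, for every $\gamma>0$ and $T\ge T_0$, the law \eqref{law} with $I(t)=[\max\{0,t-T\},t]$ satisfies
\begin{equation}\label{bound}
\|\tilde\theta(t)\|\le e^{-\gamma c(t-T)}\|\tilde\theta(T)\|+\delta(T)/\sigma,\qquad t\ge T.
\end{equation}
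In particular, \eqref{goal} holds. With $I(t)=[0,t]$, the same law gives $\tilde\theta(t)\to0$.
\end{thm}
\emph{Appendix A contains the proofs of both theorems.}

For example, if $r$ and the external perturbations in \eqref{plant} are multisines with no common frequency, then \textbf{A2} holds with $\delta(T)=O(1/T)$. Every entry of $\varphi$ may be correlated with $w$.

\subsection{The least numbers of instruments and frequencies}
A \emph{bank of size} $N$ is a fixed set of $N$ equations for an unknown $\vartheta\in\mathbb{R}^p$,
\begin{equation}\label{gen}
\av{H_i[\xi]\,F_i[z]}=\av{H_i[\xi]\,F_i[\varphi^{\top}]}\,\vartheta,\qquad i=1,\dots,N,
\end{equation}
where the averages are taken over infinite time. The instrument filters $H_i$ and prefilters $F_i$ are LTI, with frequency responses that are continuous on $(0,\infty)$. They need not be rational, proper or causal. They may depend on $(p,\nu)$, but not on the loop or on the spectrum of $\xi$.

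Let $\xi=\sum_k\alpha_k\sin(\omega_kt+c_k)$ be a finite sum with distinct $\omega_k>0$ and $\alpha_k\ne0$. Denote by $\bar\Phi$ the $N\times p$ matrix in \eqref{gen} in steady state with $\varphi_w=0$. Independent perturbations do not change it. If $\bar\Phi v=0$ for some $v\neq0$, then \eqref{gen} cannot distinguish $\theta$ from $\theta+v$.

We call a bank \emph{$\ell$-universal} if $\bar\Phi$ has rank $p$ for every loop of type $(p,\nu)$ and every such $\xi$ with at least $\ell$ frequencies. Let $N(\ell)$ be the least size of an $\ell$-universal bank. No such bank exists for $\ell<p/2$, because each frequency adds at most two to the rank.

\begin{thm}\label{count}
Let $p,\nu\ge1$ and $L=\lfloor(p+\nu)/2\rfloor$.
\begin{enumerate}
\item[\textbf{S1)}] For every $\ell\ge L$,
\[
N(\ell)=\max\{p,L\}.
\]
\item[\textbf{S2)}] Let $2\le\nu\le p+1$ and $p/2\le\ell<L$. If $p$ is even and $\nu\ge5$ is odd, then $p+\nu-3\le N(\ell)\le p+\nu-2$. In all other cases,
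\[
N(\ell)=p+\nu-2.
\]
\end{enumerate}
Consequently, a bank of size $p$ that is $\ell$-universal for some $\ell$ exists if and only if $\nu\le p+1$. For $3\le\nu\le p+1$, an $\ell$-universal bank of size $p$ exists if and only if $\ell\ge L$.
\end{thm}
\emph{Appendix B contains the proof.}

The rank of $\bar\Phi$ does not depend on the choice of the basis $\Pi$, and every Hurwitz $D$ is the denominator of the minimal plant $1/D$. Hence, for type $(2n,n)$, the lower bounds hold already within the class of stable open-loop plants. For $n\ge3$, the $2n$ instruments \eqref{bank} work with $\lfloor3n/2\rfloor$ frequencies, and no bank of size $2n$ works with fewer. In closed loop, $2n$ instruments suffice for controllers of order up to $n+1$.

\textbf{Remark 1.} In the notation of \cite{gl24}, let $\Phi_e$ be the Gram matrix of the extended regressor $\phi$. Conditions C1 and C3 require $\Phi_e$ and $\mathcal{H}^{\top}\Phi_e^{-1}\mathcal{L}_1$ to be invertible. If $\mathcal{L}_2^{\top}\Phi_e\mathcal{D}v=0$, then $\Phi_e\mathcal{D}v=\mathcal{L}_1x$ for some $x$. This gives $\mathcal{H}^{\top}\Phi_e^{-1}\mathcal{L}_1x=\mathcal{H}^{\top}\mathcal{D}v=0$, so $x=0$ and $v=0$. The two conditions thus imply full rank for the instruments $\mathcal{L}_2^{\top}\phi$ with the prefilter $s/(s+\alpha)$. For an open-loop plant these form a bank of size $2n$, as do the instruments of \cite{gliv}. By Theorem \ref{count}, for $n\ge3$ the usual requirement of at least $n$ frequencies cannot guarantee the rank for either design.

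\textbf{Remark 2.} Theorem \ref{count} also holds in discrete time, for frequencies in $(0,\pi)$ and stable denominators of degree at most $\nu$ in the delay $q^{-1}$. Indeed, the substitution $q^{-1}=(1-s)/(1+s)$ maps the ratios $P/D$ onto their continuous-time counterparts, up to the fixed factor $(1+s)^{\nu-p+1}$. This factor is absorbed in the $F_i$.

\section{Numerical example}
The following example can be evaluated exactly. Take the open-loop plant $1/(s+1)^3$. Then $p=6$, $\nu=3$, $L=4$ and $\theta=[3\;\,3\;\,1\;\,0\;\,0\;\,1]^{\top}$. Choose the input so that
\[
\xi(t)=\sum_{k=1}^{4}\cos^4\!\beta_k\,\sin(t\tan\beta_k),\qquad \beta_k=\frac{(2k-1)\pi}{16}.
\]
It has one frequency more than is needed to identify the plant without perturbations.

For $v=[-80\;\,{-80}\;\,{-32}\;\,{-1}\;\;8\;\,{-31}]^{\top}$ we have $P=v^{\top}\Pi=(1-s)^5$. The polynomial $P(s)D(-s)=(1-s)^8$ takes the value $\ii(-1)^k\cos^{-8}\beta_k$ at $s=\ii\tan\beta_k$. By formula \eqref{freq} below, $\av{\xi^{(m)}\varphi^{\top}}v=0$ for every even $m$, while for odd $m$
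\[
\av{\xi^{(m)}\varphi^{\top}}v=\frac{(-1)^{(m-1)/2}}{2}\sum_{k=1}^4(-1)^k\sin^m\!\beta_k\cos^{6-m}\!\beta_k .
\]
For $m=1,3,5$, the function $\sin^m\beta\cos^{6-m}\beta$ is a combination of $\sin2\beta$, $\sin4\beta$ and $\sin6\beta$. The alternating sum of each of these is zero. For $m=7$ the sum reduces to $\sum_k(-1)^k\tan\beta_k=4$.

Thus the customary instruments $\xi,\xi^{(1)},\dots,\xi^{(5)}$ give a singular matrix, and the whole line $\theta+\mathbb{R}v$ solves their limiting equations. The set \eqref{bank} differs from them only in that $\xi^{(7)}$ replaces $\xi^{(4)}$. It gives $\bar\Phi v=[0\;\,0\;\,0\;\,{-2}\;\,0\;\,0]^{\top}$. By Theorem \ref{rank}, its matrix is nonsingular for every stable, minimal, strictly proper third-order plant and every multisine with four or more frequencies.

\section{Conclusion}
For stable linear loops of known order with one reference, the rank assumption of unbiased DREM estimation can be replaced by persistent excitation of known filters of the reference. The least number of fixed LTI instruments that allows this is $\max\{p,L\}$. For $3\le\nu\le p+1$, the least number of frequencies that allows a square set of them is $L$.

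Three questions remain open: the last unit in \textbf{S2} for even $p$ and odd $\nu\ge5$, the case of several correlated references, and the choice of $\Lambda$ that gives the best constant $\sigma$ in \eqref{bound}.

\appendix
\section{Proofs of Theorems \ref{rank} and \ref{conv}}
\subsection{Proof of Theorem \ref{rank}}
Since $D$ is Hurwitz, $\eta$ and its derivatives up to order $d:=p+2\nu$ are bounded. Suppose that \eqref{self} holds and \eqref{cross} fails. Pass to a subsequence along which $\av{\zeta\varphi^{\top}}_{I_j}v\to0$ for some unit vector $v$, and along which the limits
\[
(a,b):=\lim_{j\to\infty}\av{a(s)[\eta]\;b(s)[\eta]}_{I_j}
\]
exist for all polynomials $a,b$ of degree at most $d$. This form is symmetric and positive semidefinite. Boundary terms are bounded and $|I_j|\to\infty$, so integration by parts gives
\begin{equation}\label{skew}
(sa,b)=-(a,sb),\qquad \deg a,\deg b<d.
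\end{equation}

We use two consequences of \eqref{skew}. First, odd polynomials are orthogonal to even ones. Indeed, the pairing of two monomials of opposite parity reduces to $\pm(s^{k+1},s^k)$, which is zero. Second, if $(g,g)=0$ and $\deg g\le d-2$, then $(sg,sg)=-(g,s^2g)=0$ by the Cauchy--Schwarz inequality. Applying this $\nu$ times, we obtain
\begin{equation}\label{null}
\deg g\le p+\nu-1,\quad (g,g)=0\quad\Longrightarrow\quad(gD,gD)=0.
\end{equation}

Let $\mathcal{V}$ be the span of the monomials $s^k$ for which $\xi^{(k)}$ appears in \eqref{bank}. It contains all odd polynomials of degree at most $p+\nu-1$ and all even polynomials of degree at most $p-\nu-1$. Put $P=v^{\top}\Pi\ne0$. Since $h(s)[\xi]=(hD)(s)[\eta]$, the choice of $v$ and condition \eqref{self} give
\begin{equation}\label{two}
(hD,P)=0,\qquad (hD,hD)>0\qquad\text{for all }h\in\mathcal{V}\setminus\{0\}.
\end{equation}

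Let $Q(s)=P(s)D(-s)$, and let $Q_o\in\mathcal{V}$ be its odd part. By \eqref{two}, \eqref{skew} and orthogonality,
\[
0=(Q_oD,P)=(Q_o,Q)=(Q_o,Q_o).
\]
Now \eqref{null} and \eqref{two} force $Q_o=0$, that is,
\[
P(s)D(-s)=P(-s)D(s).
\]
The polynomials $D(s)$ and $D(-s)$ are coprime. Hence $P=hD$, where $h$ is a nonzero even polynomial of degree at most $p-\nu-1$. Then $h\in\mathcal{V}$ and $(hD,P)=(hD,hD)$, which contradicts \eqref{two}. This proves \eqref{cross}.

If $\nu\le p+1$, the matrix in \eqref{cross} is square. The converse then follows from
\[
\|x^{\top}\av{\zeta\varphi^{\top}}_I\|^2\le\sup_t\|\varphi(t)\|^2\;x^{\top}\av{\zeta\zeta^{\top}}_I\,x .
\]

Finally, let $\xi$ be a multisine with amplitudes $\alpha_k$ at $L$ or more positive frequencies $\omega_k$. For $h\in\mathcal{V}$, the limit of $\av{(h(s)[\xi])^2}_{I_j}$ is at least $\frac12\sum_k\alpha_k^2|h(\ii\omega_k)|^2$. Both $\mathrm{Re}\,h(\ii\omega)$ and $\omega^{-1}\mathrm{Im}\,h(\ii\omega)$ are polynomials in $\omega^2$ of degree less than $L$, because $p-L\le L$. So the limit is positive unless $h=0$, and \eqref{self} holds. \hfill$\square$

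\subsection{Proof of Theorem \ref{conv}}
By \textbf{A1} and \textbf{A2}, Theorem \ref{rank} applies to every sequence of intervals whose lengths tend to infinity. Hence there are $T_0,\sigma>0$ such that $\sigma_{\min}\av{\zeta\varphi^{\top}}_I\ge\sigma$ whenever $|I|\ge T_0$. Otherwise one could choose $I_j$ with $|I_j|\ge j$ and smallest singular value below $1/j$.

For $|I(t)|\ge T_0$ we therefore have $\Delta^2\ge c:=\min\{\sigma^{2p},\sigma^{4p}\}$ and
\[
\dot{\tilde\theta}=-\gamma\Delta^2\big(\tilde\theta-\Phi^{+}W\big),\qquad
\|\Phi^{+}W\|\le\delta(|I(t)|)/\sigma,
\]
where $\Phi^+=(\Phi^{\top}\Phi)^{-1}\Phi^{\top}$. Variation of constants gives \eqref{bound}. For $I(t)=[0,t]$ the term $\Phi^+W$ tends to zero, and so does $\tilde\theta$. \hfill$\square$

\section{Proof of Theorem \ref{count}}
For a given bank, define real-linear maps $E_\omega:\mathbb{C}\to\mathbb{R}^N$ by
\[
(E_\omega x)_i=\mathrm{Re}\big[\overline{H_i(\ii\omega)}F_i(\ii\omega)\,x\big].
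\]
They depend continuously on $\omega>0$. With $P=v^{\top}\Pi$ and $Q(s)=P(s)D(-s)$, direct averaging gives
\begin{equation}\label{freq}
\bar\Phi v=\sum_k\mu_kE_{\omega_k}Q(\ii\omega_k),\qquad
\mu_k=\frac{\alpha_k^2}{2|D(\ii\omega_k)|^2}.
\end{equation}
Call $Q$ \emph{admissible} if $Q(s)=P(s)D(-s)$, where $P\ne0$, $\deg P<p$, and $D$ is Hurwitz of degree $\nu$. Any positive weights $\mu_k$ can be produced by a choice of amplitudes. Thus a bank is not $\ell$-universal exactly when the sum in \eqref{freq} vanishes for some admissible $Q$ and some positive weights at $\ell$ or more frequencies. In that case we say that the bank \emph{fails} at those frequencies.

A root with positive real part will be called a \emph{right root}. A polynomial of degree $p+\nu-1$ with at least $\nu$ right roots is admissible if $\nu$ is even or one of these roots is real. Indeed, it then has a real factor of degree $\nu$ with right roots only.

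\subsection{Proof of S1}
By Theorem \ref{rank}, the bank \eqref{bank} is $L$-universal. Clearly $N(\ell)\ge p$. It remains to show that a bank with $N\le L-1$ is not $\ell$-universal for any $\ell$.

Let $U=\sum_{\omega>0}E_\omega\mathbb{C}$. The case $U=\{0\}$ is trivial. Otherwise choose $\omega_1,\dots,\omega_J$ so that the spaces $U_j=U_{j-1}+E_{\omega_j}\mathbb{C}$ increase strictly from $U_0=\{0\}$ to $U_J=U$. Put $d_j=\dim U_j-\dim U_{j-1}\in\{1,2\}$.

If $d_j=1$, then $\{x:E_{\omega_j}x\in U_{j-1}\}$ is a real line in $\mathbb{C}$. Choose $c(s)=1-\kappa s$, $\kappa>0$, so that $c(\ii\omega_j)$ lies off this line for each such $j$. For $\epsilon>0$ define
\[
Q_\epsilon(s)=c(s)(1-\epsilon s)^{e}\prod_{j=1}^J(s^2-2\epsilon s+\omega_j^2)^{d_j},
\]
where $e=p+\nu-2-2\dim U\ge0$. This polynomial has degree $p+\nu-1$ and only right roots, at least one of them real. So it is admissible.

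We claim that for small $\epsilon$ the vectors $E_\omega Q_\epsilon(\ii\omega)$, $\omega>0$, generate all of $U$ as a convex cone. If not, then along a sequence $\epsilon\to0$ there are unit vectors $\psi_\epsilon\in U$, converging to some $\psi$, such that
\[
\psi_\epsilon^{\top}E_\omega Q_\epsilon(\ii\omega)\ge0\qquad\text{for all }\omega>0.
\]
At $\omega=\omega_j+\epsilon\tau$, the $j$th quadratic equals $-2\epsilon\omega_j(\tau+\ii)+O(\epsilon^2)$. Divide the inequality by $\epsilon^{d_j}$ and let $\epsilon\to0$. For a real constant $b_j\ne0$ we get
\[
b_j\,\psi^{\top}E_{\omega_j}\big[c(\ii\omega_j)(\tau+\ii)^{d_j}\big]\ge0\qquad\text{for all }\tau\in\mathbb{R}.
\]
If $d_j=2$, then $(\tau+\ii)^2$ takes every argument in $(0,2\pi)$, so $\psi^{\top}E_{\omega_j}=0$. If $d_j=1$, letting $\tau\to\pm\infty$ gives $\psi^{\top}E_{\omega_j}c(\ii\omega_j)=0$. In both cases $\psi\perp U_{j-1}$ implies $\psi\perp U_j$. Hence $\psi\perp U$, which is impossible for a unit vector of $U$. The claim follows.

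Now take any $\ell$ frequencies with any positive weights, and form the sum \eqref{freq} for $Q_\epsilon$. By the claim, its negative is a finite nonnegative combination of vectors $E_\omega Q_\epsilon(\ii\omega)$. Adding these terms produces a failure with at least $\ell$ frequencies.

\subsection{The upper bound in S2}
Take $H_i=s^i$ and $F_i=1$ for $i=1,\dots,p+\nu-2$. Write $D=(s^2+a_1s+a_0)C$ with $a_0,a_1>0$. The polynomial $h(s)=-sP(s)C(-s)$ is a linear combination of the $H_i$, and
\[
\mathrm{Re}\big[\overline{h(\ii\omega)}Q(\ii\omega)\big]=a_1\omega^2|P(\ii\omega)C(\ii\omega)|^2 .
\]
This is the positive real argument of \cite{ss83}, applied to a quadratic factor of $D$. If the sum in \eqref{freq} vanishes, then $P(\pm\ii\omega_k)=0$ for all $k$. This is impossible for $p/2$ or more frequencies.

\subsection{An interpolation lemma}
\begin{lem}\label{interp}
Let $\omega_1,\dots,\omega_K>0$ be distinct and $x_1,\dots,x_K\in\mathbb{C}$. Let $c\ne0$ be a polynomial of degree at most one, and let $f_\epsilon$ be one of $1$, $1-\epsilon s$, $s-\epsilon$. Put $g=cf_0$ and
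\[
\chi_k=\frac{x_k}{g(\ii\omega_k)\prod_{l\ne k}(\omega_l^2-\omega_k^2)} .
\]
For all small $\epsilon>0$ there are monic quadratics $q_1,\dots,q_K$ such that $Q=cf_\epsilon\prod_kq_k$ satisfies $Q(\ii\omega_k)=\epsilon x_k$ for all $k$, and $q_k$ has two right roots whenever $\mathrm{Im}\,\chi_k<0$. Given one further frequency $b>0$, a small change of $c$ also achieves $Q(\ii b)=g(\ii b)\prod_k(\omega_k^2-b^2)$.
\end{lem}

\emph{Proof.} For unknown $y_k\in\mathbb{C}$, set
\[
q_k(s)=s^2+\omega_k^2+\epsilon\big(\mathrm{Re}\,y_k+s\,\omega_k^{-1}\mathrm{Im}\,y_k\big).
\]
Then $q_k(\ii\omega_k)=\epsilon y_k$, and the conditions become
\[
y_k\,c(\ii\omega_k)f_\epsilon(\ii\omega_k)\prod_{l\ne k}q_l(\ii\omega_k)=x_k .
\]
These equations are smooth in $(y,\epsilon)$. At $\epsilon=0$ they form an invertible diagonal linear system with solution $y=\chi$. The implicit function theorem gives solutions with $y\to\chi$ as $\epsilon\to0$. If $\mathrm{Im}\,\chi_k<0$ and $\epsilon$ is small, then $q_k$ has a negative linear coefficient and a positive constant term. Both its roots are then right roots.

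For the last assertion, add the equation at $\ii b$ and treat the two coefficients of $c$ as unknowns. At $\epsilon=0$ the new equation does not involve $y$ and is an invertible linear equation for $c$. The Jacobian is thus block triangular and invertible. \hfill$\square$

\subsection{The lower bounds in S2}
Put $K=L-1$, so that $1\le\ell\le K\le p-1$. Consider an $\ell$-universal bank. Assign to each finite set of frequencies the dimension of the sum of its spaces $E_\omega\mathbb{C}$. By Ramsey's theorem, there is an infinite set $\Omega$ of frequencies in which all subsets of size $k$ have the same dimension $m_k$, for each $k\le K+1$. The increments $m_k-m_{k-1}$ are nonincreasing, since a subspace adds no more dimensions to a larger space than to a smaller one.

\emph{Step 1: $m_K=2K$.} Suppose that $m_K<2K$. Then $m_K-m_{K-1}\le1$. Take $\omega_1,\dots,\omega_K\in\Omega$ and the real vector space
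\[
\mathcal{X}=\Big\{x\in\mathbb{C}^K:\ \sum_kE_{\omega_k}x_k=0\Big\}.
\]
Each frequency adds at most one dimension to the others, so no coordinate vanishes identically on $\mathcal{X}$. Hence some $x\in\mathcal{X}$ has all coordinates nonzero.

Choose $c=1-\kappa s$, $\kappa>0$, so that no $x_k/c(\ii\omega_k)$ is real. Take $f_\epsilon=1$ if $p+\nu$ is even, and $f_\epsilon=1-\epsilon s$ otherwise. Replacing $x$ by $-x$ if necessary, we have $\mathrm{Im}\,\chi_k<0$ for at least $K/2$ indices. Lemma \ref{interp} gives a polynomial $Q$ of degree $p+\nu-1$. At most $K\le p-1$ of its roots are not right roots, and $1/\kappa$ is a real right root. So $Q$ is admissible, and the bank fails at these $K$ frequencies with unit weights. This is a contradiction.

Therefore $N\ge2K$. This number is $p+\nu-2$ if $p+\nu$ is even, and $p+\nu-3$ otherwise. It remains to exclude $N=2K$ in two cases.

\emph{Step 2: $p$ odd, $\nu$ even, $N=2K$.} Take $K+1$ frequencies in $\Omega$ and define $\mathcal{X}\subset\mathbb{C}^{K+1}$ as before. Any $K$ of the spaces $E_{\omega_k}\mathbb{C}$ span $\mathbb{R}^N$, so each coordinate maps $\mathcal{X}$ onto $\mathbb{C}$. Choose $x\in\mathcal{X}$ with no real coordinate.

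Apply Lemma \ref{interp} with $c=f_\epsilon=1$ to $x$ or $-x$, whichever gives more indices with $\mathrm{Im}\,\chi_k<0$. The resulting $Q$ has degree $2K+2=p+\nu-1$. The remaining indices account for an even number of roots, at most $K+1\le p$, and hence at most $p-1$. So $Q$ has at least $\nu$ right roots. Since $\nu$ is even, $Q$ is admissible, and the bank fails.

\emph{Step 3: $p=2n$, $\nu=3$, $N=2n$.} Here $\ell=K=n$. By universality, the spaces $E_\omega\mathbb{C}$ of any $n$ frequencies span $\mathbb{R}^{2n}$. Fix $\omega_1,\dots,\omega_{n-1}$ in $(0,1)$, and let $U'$ be the sum of their spaces. For $\omega\ge1$, the map $E_\omega$ induces a bijection $\bar E_\omega:\mathbb{C}\to\mathbb{R}^{2n}/U'$. For $1\le a<b$, put $G_{ab}=\bar E_a^{-1}\bar E_b$.

We first show that
\begin{equation}\label{sign}
\mathrm{Im}\big[G_{ab}(g(\ii b))\,\overline{g(\ii a)}\,\big]\ge0
\end{equation}
for all $g\in\mathrm{span}\{1,s\}\cup\mathrm{span}\{s,s^2\}$. Write a nonzero such $g$ as $cf_0$, with $f_\epsilon=1-\epsilon s$ or $f_\epsilon=s-\epsilon$. Put $Z(\omega)=\prod_{k<n}(\omega_k^2-\omega^2)$ and
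\[
x_b=g(\ii b)Z(b)(a^2-b^2),\qquad x_a=-G_{ab}x_b .
\]
Then $E_ax_a+E_bx_b\in U'$, so there are $x_1,\dots,x_{n-1}$ with
\[
\sum_{k<n}E_{\omega_k}x_k+E_ax_a+E_bx_b=0 .
\]
Apply Lemma \ref{interp} at $\omega_1,\dots,\omega_{n-1},a$, with the further frequency $b$. The number $\chi_a$ is a positive multiple of $G_{ab}(g(\ii b))/g(\ii a)$. If \eqref{sign} were false, then $f_\epsilon q_a$ would be a cubic with three right roots. Its cofactor has degree at most $2n-1$, so $Q$ would be admissible. The bank would then fail, with weight $\epsilon$ at $b$ and unit weights elsewhere. This proves \eqref{sign}.

Let $(G_{ij})$ be the matrix of $G_{ab}$ in the basis $1,\ii$, and let $\rho=a/b\le1/100$. Write $g(\ii b)=v_1+\ii v_2$. In the two families of polynomials, $g(\ii a)$ equals $v_1+\ii\rho v_2$ and $\rho(\rho v_1+\ii v_2)$ respectively. So \eqref{sign} says that, for all real $v_1,v_2$,
\[
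\begin{aligned}
G_{21}v_1^2+(G_{22}-\rho G_{11})v_1v_2-\rho G_{12}v_2^2&\ge0,\\
\rho G_{21}v_1^2+(\rho G_{22}-G_{11})v_1v_2-G_{12}v_2^2&\ge0 .
\end{aligned}
\]
Hence $G_{21}\ge0\ge G_{12}$. With $\beta=\sqrt{-G_{12}G_{21}}$, both middle coefficients are at most $2\sqrt\rho\,\beta$ in modulus. It follows that
\begin{equation}\label{anti}
\begin{gathered}
|G_{11}|,\,|G_{22}|\le\frac{2\sqrt\rho}{1-\rho}\,\beta\le\frac{\beta}{4},\\
\tfrac{15}{16}\beta^2\le\det G_{ab}\le\tfrac{17}{16}\beta^2 .
\end{gathered}
\end{equation}
In particular, $\beta>0$, because $G_{ab}$ is invertible.

Let $G,G',G''$ be these matrices for $(a,b)=(1,10^2)$, $(10^2,10^4)$ and $(1,10^4)$, with constants $\beta,\beta',\beta''$. By definition, $G''=GG'$. The signs of the off-diagonal entries, the arithmetic--geometric mean inequality and \eqref{anti} give
\[
\begin{aligned}
\mathrm{tr}\,G''&=G_{11}G'_{11}+G_{22}G'_{22}+G_{12}G'_{21}+G_{21}G'_{12}\\
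&\le\tfrac18\beta\beta'-2\beta\beta'<-\beta\beta' .
\end{aligned}
\]
On the other hand, $\det G''=\det G\,\det G'$ and \eqref{anti} give $\beta''\le2\beta\beta'$. Hence $|\mathrm{tr}\,G''|\le\beta''/2\le\beta\beta'$. This contradiction completes the proof of \textbf{S2}.

Finally, $N(\ell)$ is nonincreasing in $\ell$, and $L\le p$ is equivalent to $\nu\le p+1$. For $3\le\nu\le p+1$, statement \textbf{S2} gives $N(\ell)>p$ whenever $p/2\le\ell<L$. The last two assertions of Theorem \ref{count} follow. \hfill$\square$

\end{document}
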